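# Resource Allocation for Epidemic Control Across Multiple Sub-populations with Temporary Immunity

Claude

*Autonomous unpublished manuscript*

## Abstract

When recovery confers no immunity, a fixed treatment budget is best concentrated on a subset of sub-populations, whose choice is approximately a knapsack problem. The extension to temporary immunity was left open. We study long-run average prevalence in $n$ uncoupled, deterministic susceptible–infected–recovered–susceptible sub-populations in which treatment cannot eliminate infection. If resources can be reallocated, we prove that three regimes suffice: no treatment, full treatment, and a cycle with a single window of full treatment, run in staggered phases. For finitely many types of sub-population and a budget proportional to $n$, the resulting rota is optimal up to an error independent of $n$. The formula for the optimum remains approximately valid for large, heterogeneous and weakly coupled networks. We give explicit sufficient conditions for cycles to add nothing to the knapsack, and for them to improve on it. Finally, for identical sub-populations with long immunity and a stated range of small budgets, the advice to concentrate is reversed even without reallocation. Equal sharing is then asymptotically optimal from almost every initial state, whereas all-or-nothing allocation obtains a fraction $O(1/n)+o(1)$ of the possible benefit.

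## 1 Introduction

A decision maker who cannot treat every infected host must choose between concentrating treatment and sharing it. For the susceptible–infected–susceptible (SIS) model, theory has favoured concentration (Rowthorn et al. 2009; Anderson et al. 2012). Dangerfield et al. (2019) showed that the best fixed allocation across $n$ independent SIS sub-populations saturates some of them and, with at most one exception, abandons the rest. They approximated the choice by a knapsack problem.

Among the extensions they left open are reallocation over time and the susceptible–infected–recovered–susceptible (SIRS) model. Immunity was already known to change the best strategy for two sub-populations (Ndeffo Mbah and Gilligan 2011). The obstacle to a general theory is that immunity and limited treatment together produce limit cycles (Wang and Ruan 2004; Vyska and Gilligan 2016), so that equilibria no longer determine the outcome.

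Oscillations can be exploited in other settings, including scalar periodic control (Bayen et al. 2020) and vaccination timed to hasten stochastic extinction (Khasin et al. 2010). Slow replenishment of susceptibles can produce relaxation cycles (Li et al. 2016), and Borsotti et al. (2026) study the control of the underlying entry–exit mechanism. The closest general results are those of Artstein and Bright (2010) and Bright (2013), who show that stationary and periodic solutions suffice for long-run optimisation in the plane. These results do not identify the optimal cycle, or say when it improves on a steady state or whether it can be reached.

We address three questions for the SIRS model.

- What is the optimal long-run strategy when resources can be reallocated? (Theorem 1)
- When does the knapsack remain correct? (Theorem 2)
- Can a simple, fixed and equitable allocation be close to optimal? (Theorem 3)

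## 2 Methods

### 2.1 Model

Sub-population $i$ has $N_i$ hosts, of which proportions $S_i$ and $I_i$ are susceptible and infected. The rest are immune. The dynamics are

$$\dot S_i=\nu_i(1-S_i-I_i)-\beta_iS_iI_i,\qquad \dot I_i=\beta_iS_iI_i-I_i-\eta_iu_i. \tag{1}$$

The natural recovery rate is 1, $\beta_i$ is the transmission rate, $\nu_i>0$ is the rate at which immunity is lost and $\eta_i>0$ is the additional recovery rate under treatment. The proportion of hosts under treatment is $u_i=p_iI_i$, where the *coverage* $p_i(t)\in[0,1]$ is measurable. Treating one host costs $k_i>0$, and a strategy must satisfy

$$\sum_i k_iN_iu_i(t)\le M\quad\text{at all times}. \tag{2}$$

**Throughout we assume that $I_i(0)>0$ and $\beta_i>1+\eta_i$**, so that treatment cannot eliminate infection. Sub-populations are uncoupled except in Theorem 1(b). We drop the index $i$ when discussing only one of them.

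The endemic prevalences with no treatment and with full treatment are

$$C_0=\frac{\nu(\beta-1)}{\beta(1+\nu)},\qquad C_T=\frac{\nu(\beta-1-\eta)}{\beta(1+\eta+\nu)}. \tag{3}$$

Write $\langle\cdot\rangle_T$ for the average over $[0,T]$. The *benefit* of a strategy is

$$B=\sum_iN_iC_0^{(i)}-\limsup_{T\to\infty}\sum_iN_i\langle I_i\rangle_T, \tag{4}$$

and $B^*(M)$ is its supremum over all strategies.

### 2.2 Simple Allocation Strategies

A *single-window cycle* is a non-constant periodic solution of (1) with $p=1$ on one interval of each period and $p=0$ on the rest, along which $\dot S$ vanishes exactly twice per period. A *regime* is the untreated equilibrium, the fully treated (saturated) equilibrium, or a single-window cycle. We consider the following strategies.

- *Fixed allocation.* Capacities $\gamma_i$ with $\sum_i k_iN_i\gamma_i\le M$ are chosen once, and $u_i=\min(I_i,\gamma_i)$.
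- *All-or-nothing allocation.* Every sub-population, with at most one exception, eventually has $p_i\equiv0$ or $p_i\equiv1$.
- *Rota.* Every sub-population converges to a regime. Those on the same cycle have equally spaced phases.

Give a regime with averages $\bar I,\bar u$ the value $N(C_0-\bar I)$ and the weight $kN\bar u$. Let $G(M)$ be the supremum of the total value when one regime is chosen for each sub-population, fractional choices are allowed, and the total weight is at most $M$. Let $G_0(M)$ be the same quantity with cycles excluded. Thus $G_0$ is the value of the ordinary fractional knapsack with values $N_i(C_0^{(i)}-C_T^{(i)})$ and weights $k_iN_iC_T^{(i)}$.

The function $G$ is concave, with $G(0)=0$. Let $L(\lambda)$ be the infimum of $\bar I+\lambda\bar u$ over regimes. For $M>0$, convex duality gives

$$G(M)=\min_{\lambda\ge0}\Big\{\lambda M+\sum_iN_i\big(C_0^{(i)}-L_i(\lambda k_i)\big)\Big\}. \tag{5}$$

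Pricing a shared resource in this way follows Whittle (1988).

### 2.3 Model Analysis

#### 2.3.1 Long-Run Averages

Put $\sigma=\beta S+\nu$, $z=\beta I$, $A=\beta+\nu$, $a=1+\nu$ and $b=a+\eta$. Then $\nu<a<b<A$, and (1) becomes

$$\dot\sigma=\nu A-(\nu+z)\sigma,\qquad \dot z=z(\sigma-\kappa),\qquad \kappa=a+\eta p\in[a,b]. \tag{6}$$

For constant $\kappa$ there is an equilibrium $E_\kappa=(\kappa,z_\kappa)$, where $z_\kappa=\nu A/\kappa-\nu$. It is globally asymptotically stable in the positive quadrant by LaSalle's principle, because

$$\tfrac12(\sigma-\kappa)^2+\kappa\big(z-z_\kappa-z_\kappa\ln(z/z_\kappa)\big)$$

has derivative $-(\nu+z)(\sigma-\kappa)^2$. The linearisation at $E_\kappa$ is controllable. Hence, for $a<\kappa<b$, $E_\kappa$ can be reached exactly from any state, in a time bounded on compact sets.

The function $W=\sigma+z+\nu\ln z$ satisfies

$$\dot W=\nu A-\kappa(z+\nu). \tag{7}$$

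If $W\le\nu\ln(z_b/2)$ then $z<z_b/2$, and so $\dot W>bz_b/2$. For $W_0\le\nu\ln(z_b/2)$, the compact set

$$\Omega=\{\sigma\ge\nu,\ \sigma+z\le A,\ W\ge W_0\}$$

is therefore invariant under every control. We choose $W_0$ so that $\Omega$ contains the initial state. It also contains every periodic solution in the quadrant, since $\sigma+z$ decreases when it exceeds $A$, and otherwise $\sigma$ increases when it is below $\nu$.

Averaging (7) gives

$$C_0-\langle I\rangle_T=\frac{\eta}{1+\nu}\Big(\frac{\nu}{\beta}\langle p\rangle_T+\langle u\rangle_T\Big)+O(1/T). \tag{8}$$

Part of the benefit therefore depends only on coverage, which is cheap when prevalence is low.

Averaging the derivatives of $\ln z$, $\ln\sigma$ and $\sigma+z$ gives, again up to $O(1/T)$ uniformly in $\Omega$,

$$\langle\sigma\rangle_T=\langle\kappa\rangle_T,\qquad \langle z\rangle_T=\nu A\langle1/\sigma\rangle_T-\nu,\qquad \langle\kappa z\rangle_T=\nu(A-\langle\sigma\rangle_T). \tag{9}$$

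By (8), (9) and Jensen's inequality, long-run average prevalence always lies in $[C_T,C_0]$.

#### 2.3.2 One Treatment Window per Cycle is Optimal

**Proposition 1** *For every $\lambda\ge0$ the infimum $L(\lambda)$ is attained by a regime. Moreover $\langle I+\lambda u\rangle_T\ge L(\lambda)-o(1)$ as $T\to\infty$, uniformly over all controls and initial states in $\Omega$.*

*Proof* Since $\eta\beta u=(\kappa-a)z$, (9) gives

$$\beta\langle I+\lambda u\rangle_T=(1-\lambda a/\eta)\langle z\rangle_T+(\lambda\nu/\eta)(A-\langle\sigma\rangle_T)+O(1/T).$$

If $\lambda\le\eta/a$, saturation minimises both terms. Otherwise, by (9), the problem is to maximise the average of the strictly convex function

$$\varphi(\sigma)=\sigma+\frac{A(a-\eta/\lambda)}{\sigma}. \tag{10}$$

Appendix A shows that the largest long-run average of $\varphi$ is attained by a regime. $\square$

#### 2.3.3 The Initial Conditions Do Not Matter

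Put $\omega=\nu A/(\nu+z)$ and change time by $d\tau=(\nu+z)\,dt$. Then

$$\frac{d\sigma}{d\tau}=\omega-\sigma,\qquad \frac{d\omega}{d\tau}=-q(\omega)(\sigma-\kappa),\qquad q(\omega)=\frac{\omega^2(A-\omega)}{\nu A^2}. \tag{11}$$

The equilibrium $E_\kappa$ is approached through damped oscillations exactly when $q(\kappa)>1/4$. In Appendix B we use the unimodality of $q$ to prove the following.

**Proposition 2** *Given any initial state and any regime, with any prescribed phase, there is a control under which the solution converges to that regime. For a cycle, the errors in the switching times also tend to zero.*

## 3 Results

### 3.1 The Optimal Strategy is a Rota

Let $K=\max_ik_iN_i$ and $N_{\max}=\max_iN_i$. The *type* of a sub-population is $\theta=(\beta,\eta,\nu,N,k)$.

**Theorem 1**

*(a) For all initial states, $B^*(M)\le G(M)$. If there are $d$ distinct types and $M>(2d+4)K$, some rota satisfies (2) and has*

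$$B\ge\Big(1-\frac{(2d+4)K}{M}\Big)G(M)-(d+1)N_{\max}. \tag{12}$$

*(b) Let the types range over a compact set on which all parameters are positive and $\beta>1+\eta$. Add $\sum_j\varepsilon_{ij}I_j$ to the force of infection in sub-population $i$, where $\varepsilon_{ij}\ge0$. For all $m,\delta>0$ there are $n_0$ and $\varepsilon_0>0$ such that $|B^*(M)-G(M)|\le\delta n$ whenever $n\ge n_0$, $M\ge mn$ and $\max_i\sum_j\varepsilon_{ij}\le\varepsilon_0$.*

For fixed types and $M$ proportional to $n$, the loss in (12) is bounded independently of $n$.

*Proof* By (2) and Proposition 1, $B$ is at most the expression in braces in (5), for every $\lambda\geq 0$. This proves the upper bound.

Put $M'=M-(2d+4)K$. Finitely many regimes suffice to approximate $G(M')$ arbitrarily well. The resulting linear programme has $d+1$ constraints, so it has an optimal solution using at most $d+1$ pairs of a type and a regime. Round the number of sub-populations in each pair down, and leave the others untreated. Since $C_0<1$ and $G(M')\ge(M'/M)G(M)$, a sufficiently good approximation has value at least the right side of (12).

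It remains to meet the budget at every instant. Within the window of a cycle, $\dot I$ has the sign of $\sigma-b$, which changes at most twice. Each set $\{u>h\}$ therefore consists of at most two intervals per period. The same is true of

$$\tilde u(t)=\min\Big(1,\ \epsilon+\sup_{|s|\le\epsilon}u(t+s)\Big),$$

whose mean tends to $\bar u$ as $\epsilon\to0$. An interval occupying a fraction $x$ of the period contains at most $\ell x+1$ of $\ell$ equally spaced phases. Integrating over $h\in[0,1]$ shows that the sum of $\tilde u$ over these phases is at most $\ell$ times its mean, plus 2.

Hence, for small $\epsilon$, sub-populations that follow their regimes to within $\epsilon$ in prevalence and switching times together use at most $M'+2(d+1)K+K=M-K$. Enrol them one at a time by Proposition 2. Leave those not yet enrolled untreated, and start the next once the current one is permanently within $\epsilon$. The one being enrolled uses at most $K$, so (2) holds throughout.

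Part (b) is proved in Appendix C. $\square$

### 3.2 Performance of the Knapsack

**Theorem 2**

*(a) If $q\le1/4$ on $[a,b]$ in every sub-population, then $G=G_0$. This holds in particular when $\nu_i\ge4(\beta_i-1)$ for all $i$.*

*In (b) and (c), let the sub-populations be of one type and let $M=fnkNC_T$, with $0<f<1$.*

*(b) Suppose that*

$$\beta(C_0-C_T)+\nu\ln(C_0/C_T)<\eta. \tag{13}$$

*Then $G(M)-G_0(M)$ is a positive multiple of $n$. No optimal choice of regimes includes both saturation and no treatment.*

*(c) As $\nu\to0$ with $\beta,\eta,f$ fixed,*

$$\frac{G(M)}{G_0(M)}\to1+\frac{1-f}{f}\cdot\frac{1+\eta}{\beta}.$$

Condition (13) says that the harmonic mean of $q$ on $[a,b]$ exceeds 1. For $\beta=2$ and $\eta=0.8$, values used by Dangerfield et al. (2019), part (a) applies at $\nu=2.4$ and part (b) at $\nu=0.25$. In this example, immunity lasting four infectious periods is enough to make a rota better than the knapsack for large $n$.

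*Proof* (a) Put $r=2\omega-\sigma$. By (11),

$$\frac{d\sigma}{d\tau}=\frac{r-\sigma}2,\qquad \frac{dr}{d\tau}=-2q(\omega)(\sigma-\kappa)-\frac{r-\sigma}2.$$

On the square $\sigma,r\in[a,b]$ we have $\omega\in[a,b]$. On its side $r=b$, the derivative of $r$ is at most $(2q-\frac12)(b-\sigma)\le0$. On $r=a$ it is similarly non-negative, and $\sigma$ always moves towards $r$. The square is thus invariant, and by Proposition 2 it contains every regime. The convex function (10) is largest there at $\sigma=a$ or $b$. So an equilibrium attains $L(\lambda)$ for every $\lambda$, and (5) gives $G=G_0$. The last claim follows from $q\le(A-a)/\nu$ on $[a,b]$.

(b) Condition (13) is equivalent to $W(E_b)>W(E_a)$. Alternate $p=0$ and $p=1$ on intervals of one fixed, large length. Under full treatment, (7) reads $\dot W=-b\beta(I-C_T)$. By global stability, each window starts near $E_a$ and ends near $E_b$. The integral of $I-C_T$ over each window is therefore below a fixed negative constant, and so is $\langle u-C_Tp\rangle_T$ for large $T$.

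Put $\lambda_0=(C_0-C_T)/C_T$. Applying (8) to this solution and to saturation gives $\limsup\langle I+\lambda_0u\rangle_T<C_0$. Both equilibria have $\bar I+\lambda_0\bar u=C_0$, so Proposition 1 supplies a single-window cycle with $C_0-\bar I>\lambda_0\bar u$. Since $\bar I\ge C_T$, it has $0<\bar u<C_T$. In the weight–value plane it lies strictly above the chord joining no treatment to saturation. Every proper mixture of those two can therefore be improved at the same weight.

Part (c) is proved after Theorem 3. $\square$

### 3.3 Sharing Resources Without Reallocation

Define

$$\gamma_*=\frac{C_0(\nu+\beta C_0)}{\eta},\qquad M_*=\sum_ik_iN_i\gamma_*^{(i)},\qquad H=\sum_i\frac{N_i\eta_i\nu_i}{\beta_i(1+\nu_i)}.$$

For small $\nu$, the capacity $\gamma_*$ is of order $\nu^2$. Maintaining saturation needs the capacity $C_T$, which is of order $\nu$.

**Theorem 3** *With a fixed capacity $\gamma>0$, and for Lebesgue-almost every initial state,*

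$$\limsup_{T\to\infty}\langle\mathbf 1_{I>\gamma}\rangle_T\le\sqrt{\gamma_*/\gamma}. \tag{14}$$

*Consequently, for almost every initial state, the fixed allocation $\gamma_i=\gamma_*^{(i)}M/M_*$ has*

$$\big(1-\sqrt{M_*/M}\big)H\ \le\ B\ \le\ B^*(M)\ \le\ H+M\max_i\frac{\eta_i}{k_i(1+\nu_i)}. \tag{15}$$

*Proof* We use the familiar principle that a bounded flow cannot expand area on average (compare Ruelle 1996). In the coordinates $(\sigma,\ln z)$ the vector field is Lipschitz on $\Omega$, with divergence

$$\Delta=-\nu-\beta I+\frac{\eta\gamma}{I}\mathbf 1_{I>\gamma}.$$

By Liouville's formula, the Jacobian determinant of the time-$j$ map is $\exp(j\langle\Delta\rangle_j)$ almost everywhere. Its integral over $\Omega$ is at most the area of $\Omega$. It therefore exceeds $j^2$ on a set of area $O(j^{-2})$. The Borel–Cantelli lemma and the boundedness of $\Delta$ give $\limsup\langle\Delta\rangle_T\le0$ almost everywhere.

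Since $\limsup\langle I\rangle_T\le C_0$, it follows that

$$\limsup_{T\to\infty}\langle\mathbf 1_{I>\gamma}/I\rangle_T\le\frac{\nu+\beta C_0}{\eta\gamma}.$$

The Cauchy–Schwarz inequality $\langle\mathbf 1_{I>\gamma}\rangle_T^2\le\langle I\rangle_T\langle\mathbf 1_{I>\gamma}/I\rangle_T$ now gives (14). Letting $W_0\to-\infty$ covers the whole state space.

Coverage is complete whenever $I\le\gamma$, so (8) and (14) give the lower bound in (15). The upper bound follows from (8), (2) and $p\le1$. $\square$

**Corollary** *Let the sub-populations be of one type, fix $\beta$ and $\eta$, and put $\gamma=M/(nkN)$. Let $\nu\to0$ with $\gamma/\nu^2\to\infty$ and $\gamma/\nu\to0$. For almost every initial state, the equal fixed allocation has benefit $(1-o(1))B^*(M)$. Every all-or-nothing allocation has benefit at most*

$$\Big(\frac{\beta}{(1+\eta)n}+o(1)\Big)B^*(M).$$

*Proof* Both outer terms of (15) are $(1+o(1))H$. An all-or-nothing allocation saturates at most $n\gamma/C_T=o(n)$ sub-populations and treats at most one other. Each contributes at most $N(C_0-C_T)\sim\beta H/((1+\eta)n)$. $\square$

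The bound is informative before the limit. Take $\beta=2$, $\eta=0.5$, $\nu=0.003$ and a budget that could keep a quarter of the sub-populations saturated. By (15), equal sharing gives at least $1.8\,G_0(M)$.

*Proof of Theorem 2(c)* Put $h=\eta\nu/(\beta(1+\nu))$. By (8),

$$\frac{G(M)}{nN}\le h+\frac{\eta fC_T}{1+\nu}=f(C_0-C_T)+(1-f)h.$$

For the reverse inequality take $\gamma=\nu^{3/2}$. Proposition 1, (8) and (14) give $C_0-L(\lambda)\ge(1-o(1))h-\lambda\gamma$, uniformly in $\lambda$. Saturation gives $C_0-L(\lambda)\ge C_0-C_T-\lambda C_T$. Combine these in (5) with weights $1-f'$ and $f'$, where $f'=f-\gamma/C_T\to f$. The resulting coefficient of $\lambda$ is non-negative, so the upper bound is attained asymptotically. Finally, $G_0(M)=fnN(C_0-C_T)$ and $h/(C_0-C_T)\to(1+\eta)/\beta$. $\square$

## 4 Discussion

The advice to saturate some sub-populations and abandon the rest survives when the epidemic cannot overshoot. When overshoot is strong enough, treatment can be timed to coincide with low prevalence, and staggering the sub-populations turns their fluctuating demands into a nearly constant one. The allocation problem is still a knapsack, but it has a third kind of item. Theorem 1 shows that, for many sub-populations, no more elaborate schedule improves appreciably on it.

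Limit cycles, which had been the obstacle to analysing the SIRS model, are thus a source of benefit. Theorem 3 bounds that benefit without locating or counting them. In the range covered by the Corollary, the conflict between equity and efficiency disappears.

Several limitations remain. The best cycle is found by a finite-dimensional search, and we have no closed form for it. The conditions in Theorem 2(a) and (b) leave an intermediate range undecided. We do not find the best fixed allocation for general $\nu$, and we treat only weak coupling. Our objective ignores transients and does not penalise peaks. Finally, long immunity can be expected to produce very deep troughs, in which chance extinction and imported cases matter. Theorem 3 describes neither effect.

## 5 Appendix

### A The Best Long-Run Average is Attained by a Regime

Let $\rho$ be the upper limit, as $T\to\infty$, of the maximum of $\langle\varphi\rangle_T$ over solutions in $\Omega$. If $\rho=\max(\varphi(a),\varphi(b))$, an equilibrium attains it. Assume that $\rho$ is larger. Then $\varphi<\rho$ exactly on an interval $(\sigma_-,\sigma_+)\supset[a,b]$.

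A *loop* is a piece of a solution with equal endpoints, and its *excess* is $\int(\varphi-\rho)\,dt$. A loop can be repeated, so no loop has positive excess.

**Step 1. Some loop has zero excess.** This is an instance of the principle of Artstein and Bright (2010). We give a direct proof using optimal invariant measures, in the spirit of Mather (1991).

The solutions $[0,\infty)\to\Omega$ form a compact space under locally uniform convergence, because (6) is affine in $\kappa$. The Krylov–Bogolyubov argument and ergodic decomposition give an ergodic shift-invariant measure under which $\varphi$ has mean $\rho$.

Fix $\epsilon,T>0$, and consider the closed event that $[0,T]$ contains a loop of excess at most $-\epsilon$. If it had positive probability, a typical solution would contain disjoint such loops with positive frequency. Deleting them would give a solution with upper average above $\rho$. So, almost surely, every loop has zero excess.

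Almost every solution is recurrent, and $\sigma(0)\notin[a,b]$ with positive probability. Take a typical solution with both properties. A short segment of the line $z=z(0)$ through its initial point is crossed in the same direction under every control. If the solution had no loop, the Jordan curve theorem would make its successive crossings strictly monotone along the segment. This contradicts recurrence.

Every sub-loop of a zero-excess loop has zero excess, since both it and its complement are loops. In particular such a loop never rests, because resting requires $\sigma\in[a,b]$.

**Step 2. The loop can be chosen to rise once and fall once.** A zero-excess loop maximises excess among all periodic solutions, with the period free. We apply the maximum principle (Pontryagin et al. 1962) in the coordinates $(\sigma,\ln z)$. It gives $\alpha\in\{0,1\}$ and periodic costates $\xi,\psi$, not all zero, such that

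$$\dot\xi=-\alpha\varphi'(\sigma)+(\nu+z)\xi-\psi,\qquad \dot\psi=\sigma z\xi, \tag{16}$$

$$\xi\dot\sigma+\psi(\sigma-\kappa)=\alpha(\rho-\varphi(\sigma)). \tag{17}$$

Here $\kappa=b$ where $\psi<0$, and $\kappa=a$ where $\psi>0$. We also use

$$\ddot\sigma=-(\nu+z)\dot\sigma-\sigma z(\sigma-\kappa). \tag{18}$$

Suppose that $\alpha=1$. If $\psi=\xi=0$, then (17) gives $\sigma=\sigma_\pm$, so $\dot\xi\ne0$. Such a zero of $\psi$ is isolated, and $\psi$ does not change sign there. Thus there are finitely many switches, each with $\xi\neq0$. At a zero of $\dot\sigma$ with $\psi\ne0$, we have $\sigma\ne\kappa$ because the loop does not rest. At one with $\psi=0$, we have $\sigma=\sigma_\pm\notin[a,b]$. By (18), every zero of $\dot\sigma$ is isolated and is a change of sign.

Suppose that $\alpha=0$. Then $(\xi,\psi)$ never vanishes, so all zeros of $\psi$ are simple. By (17) and the absence of rest, they are exactly the zeros of $\dot\sigma$. Call an arc between switches *pumping* if it is treated and rising, or untreated and falling. By (18), a pumping arc ends with $\sigma\notin[a,b]$, so the next arc reverses direction and is also pumping. Hence all arcs are pumping or none is. In either case $\dot\sigma$ changes sign at each switch.

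In both cases the loop is locally injective. It therefore has a shortest sub-loop, which is a simple closed curve. Replace the loop by this curve and apply the preceding argument again.

In the $(\sigma,\dot\sigma)$ plane the curve moves right above the axis and left below it. Along a generic vertical line, the crossings of a simple closed curve alternate in direction. There is therefore at most one crossing on each side of the axis. Hence $\sigma$ rises once and falls once. If $\alpha=0$, this completes the proof.

**Step 3. There is only one window.** Let $\alpha=1$. At a switch, $\xi\dot\sigma=\rho-\varphi$. Treatment starts if $\xi<0$ and stops if $\xi>0$. This divides the cycle into six consecutive zones, some of which may be empty.

| Zone | Motion | Range of $\sigma$ | Possible switch |
|---|---|---|---|
| 1 | rising | below $\sigma_-$ | start |
| 2 | rising | between $\sigma_-$ and $\sigma_+$ | stop |
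| 3 | rising | above $\sigma_+$ | start |
| 4 | falling | above $\sigma_+$ | stop |
| 5 | falling | between $\sigma_-$ and $\sigma_+$ | start |
| 6 | falling | below $\sigma_-$ | stop |

A switch at $\sigma_+$ can occur only at the maximum of $\sigma$, and we assign it to zone 3 or 4 according to its kind. A switch at $\sigma_-$ is likewise assigned to zone 1 or 6. Starts and stops alternate, so each zone contains at most one switch.

Suppose that treatment starts in zone 3. Immediately afterwards $\xi,\psi<0$, and $\psi$ decreases for as long as $\xi<0$. If $\xi$ first returned to zero while $\sigma>b$, then (16) and (17) would give

$$\dot\xi=-\frac{\rho-\varphi(\sigma)-\varphi'(\sigma)(b-\sigma)}{\sigma-b}\le-\frac{\rho-\varphi(b)}{\sigma-b}<0,$$

by convexity. This is impossible at a first return from below. So there is no stop in zone 4. The same argument, with $a$ in place of $b$ and the signs reversed, shows that a stop in zone 6 excludes a start in zone 1.

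An alternating cyclic sequence of four or more switches must use all six zones, or omit just two adjacent ones. But one of zones 3 and 4 is omitted, as is one of zones 6 and 1, and these are not adjacent. So there are at most two switches. There are exactly two, since a constant control admits no cycle. $\square$

### B Every Regime can be Approached

We work in the $(\sigma,\omega)$ plane of (11), where $\sigma$ rises above the diagonal and falls below it. For $s<b$, start at $(s,s)$ with $\kappa=b$, and let $R(s)>b$ be the value of $\sigma$ at the next meeting with the diagonal. If there is none, the orbit rises to $E_b$ and we put $R(s)=b$. For $s>a$, define $D(s)\le a$ in the same way with $\kappa=a$. Both maps are continuous, by transversality or by the stability of $E_b$ and $E_a$.

**Lemma** *$R$ and $D$ strictly decrease distances.*

*Proof* It suffices to show that $|R'|<1$ where $R>b$. The proof for $D$ follows by changing the signs of $w$ and $v$ below.

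Put $w=\sigma-b$ and $v=\omega-b$, and regard $q$ as a function of $v$. It is positive and strictly unimodal. With primes now denoting $d/d\tau$,

$$w'=v-w,\qquad v'=-qw.$$

The arc runs from $w=v=-d_0<0$ at time $0$ to $w=v=d_1>0$ at time $T$. In the coordinates $(w,\int dv/q)$ the divergence is $-1$, and the flux across the diagonal is $|w|\,dw$. The derivative of $R$ therefore has modulus $d_0e^{-T}/d_1$. With $Y=we^\tau$, we must prove that $Y(T)>d_0$.

Let $\tau_2$ be the time at which $w=0$. Then $v$ increases before $\tau_2$ and decreases after it. Let $\tau_0<\tau_1<\tau_2$ be the first times at which $v=0$ and $v=d_1$. Put $U(v)=\int_0^v s\,ds/q(s)$. Along the arc,

$$(\tfrac12w^2+U)'=-w^2,\qquad (\tfrac12Y^2)'=-e^{2\tau}U'.$$

The first identity gives $|w(\tau_1)|>d_1$. The second shows that $|Y|$ increases on $[0,\tau_0]$. Integrating it on either side of $\tau_2$ then gives

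$$|Y(\tau_1)|<Y(T),\qquad d_0^2<Y(\tau_0)^2<2e^{2\tau_2}U(v(\tau_2)). \tag{19}$$

Write $q_0=q(0)$ and $q_1=q(d_1)$.

*Case $q_1\ge q_0$.* By unimodality, $q\le q_0$ for $v\le0$ and $q\ge q_0$ on $[0,d_1]$. On $[0,\tau_1]$ we have $w<0$, so

$$\big[e^{2\tau}(w^2+v^2/q_0)\big]'=2e^{2\tau}\big[v^2/q_0+vw(1-q/q_0)\big]\ge0.$$

Since $d_1<|w(\tau_1)|$, this gives $d_0<|Y(\tau_1)|<Y(T)$.

*Case $q_1<q_0$.* Now $q\ge q_1$ on $[0,d_1]$ and $q\le q_1$ beyond it. For $v\ge d_1$, the function $\hat U=U-U(d_1)+d_1^2/(2q_1)$ is therefore at least $U$ and at least $v^2/(2q_1)$. Put $Q=\frac12w^2+\hat U-vw/(2q_1)$. On $[\tau_2,T]$ we have $v\ge d_1\ge w\ge0$, and so

$$Q'+2Q\ge\frac{qw^2+v(v-w)}{2q_1}\ge0.$$

Hence $\frac12Y(T)^2=e^{2T}Q(T)\ge e^{2\tau_2}Q(\tau_2)\ge e^{2\tau_2}U(v(\tau_2))$, and (19) completes the proof. $\square$

*Proof of Proposition 2* The equilibria are globally stable, so consider a cycle $\Gamma$ on which $\sigma$ ranges over $[g_1,g_2]$. By (18), $g_1<b$ and $g_2>a$. Thus $\Gamma$ surrounds some $E_\kappa$ with $a<\kappa<b$. We first steer to $E_\kappa$. Waiting there lets us choose the eventual phase. If $\Gamma$ can be reached from $E_\kappa$, we are done.

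Otherwise every reachable state lies strictly inside $\Gamma$. Let $s_1$ and $s_2$ be the infimum and supremum of the reachable points of the diagonal. Then $g_1\le s_1\le a$ and $b\le s_2\le g_2$. By continuity, $R(s_1)\le s_2$ and $D(s_2)\ge s_1$.

A rising arc has slope $d\omega/d\sigma=q(\omega)(\kappa-\sigma)/(\omega-\sigma)$, which increases with $\kappa$. It cannot cross a fully treated rising orbit from below. Comparing $\Gamma$ with the orbit from $(s,s)$ and letting $s\uparrow g_1$ gives $g_2\le R(g_1)$. Similarly $g_1\ge D(g_2)$. By the Lemma,

$$g_2-s_2\le R(g_1)-R(s_1)\le s_1-g_1\le D(s_2)-D(g_2)\le g_2-s_2.$$

Strictness in the Lemma forces $s_1=g_1$, $s_2=g_2$, $R(g_1)=g_2$ and $D(g_2)=g_1$.

The fully treated arc from $g_1$ rises at least as fast as $\Gamma$, so it reaches $g_2$ in finite time and $g_2>b$. If the rising arc of $\Gamma$ had a point strictly below this arc, the fully treated orbit through that point would end before $g_2$, and so would $\Gamma$. Thus $\Gamma$ is fully treated while rising, and similarly untreated while falling.

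Under this feedback rule the return map $D\circ R$ has derivative of modulus less than 1 at $g_1$. Start from a reachable point of the diagonal near $g_1$. Both the successive returns and the durations of the arcs converge geometrically. The solution and its switching times therefore converge to those of a time translate of $\Gamma$. $\square$

### C Heterogeneity and Weak Coupling

An *$r$-perturbation* of a type $\theta$ is a sub-population with parameters within $r$ of $\theta$ and an additional measurable force of infection in $[0,r]$. The additional force only increases the right side of (7). For small $r$, all solutions therefore eventually remain in one compact set with $I>0$. Fix $\delta,\Lambda>0$. The following two statements hold when $r$ is small enough.

(i) *Every solution has $\liminf\langle I+\lambda u\rangle_T\ge L_\theta(\lambda)-\delta$ for all $\lambda\in[0,\Lambda]$.* Apply Proposition 1 to a finite net of values of $\lambda$. This gives a block length over which every unperturbed average is at least $L_\theta(\lambda)-\delta/2$. On each block, Gronwall's inequality bounds the effect of the perturbation, at the same coverage, by $O(r)$.

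(ii) *Given a regime of $\theta$, there is a periodic reference solution whose averages are within $\delta$ of it and which every $r$-perturbation can eventually follow, at any phase, to within $\delta$ in $I$ and $u$.* Let $E$ be the equilibrium with $p=1/2$. The reference rests at $E$ for unit time, approaches the regime by Proposition 2, follows it for a long time and returns to $E$.

The perturbed system uses the same coverage, except during the rest. There it uses a coverage near $1/2$ that would steer the unperturbed system from the current state exactly to $E$. Such a coverage exists by local controllability. Each rest resets the error to $O(r)$, so errors do not accumulate. Initially, constant coverage brings the system near $E$, and the same correction holds it there until the desired phase.

For each $\theta$, choose $r\le\delta$ so that (i) holds and (ii) holds for finitely many regimes whose pairs $(\bar u,\bar I)$ form a $\delta$-net. Cover the compact set of types by finitely many of these neighbourhoods. Let $\tilde G$ be the knapsack value after each type is replaced by the centre of its neighbourhood. When $\varepsilon_0$ is below all the chosen radii, every coupled sub-population is a perturbation of its centre, whatever the others do.

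Since $M\ge mn$, a minimising price in (5) is at most $N_{\max}/m$. We may therefore fix $\Lambda$ in advance, and (i) gives $B^*(M)\le\tilde G(M)+O(\delta)n$.

Conversely, use the construction of Theorem 1(a) with the references from (ii). Their demands are piecewise continuous, so $\ell$ equally spaced copies demand at most $\ell(\bar u+O(\delta))+O(1)$. Reserving $O(\delta)n+O(1)$ of the budget gives $B^*(M)\ge\tilde G(M)-O(\delta)n-O(1)$.

Finally, (i) and (ii) applied without coupling show that each $L_i$ is within $O(\delta)$ of the function at its centre, on $[0,\Lambda]$. By (5), $|G(M)-\tilde G(M)|=O(\delta)n$. The constants multiplying $\delta$ depend only on $m$ and the compact set. This proves Theorem 1(b). $\square$

## References

Anderson ST, Laxminarayan R, Salant SW (2012) Diversify or focus? Spending to combat infectious diseases when budgets are tight. J Health Econ 31:658–675

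Artstein Z, Bright I (2010) Periodic optimization suffices for infinite horizon planar optimal control. SIAM J Control Optim 48:4963–4986

Bayen T, Rapaport A, Tani FZ (2020) Optimal periodic control for scalar dynamics under integral constraint on the input. Math Control Relat Fields 10:547–571

Borsotti J, Kuehn C, Sensi M (2026) On the optimal control of entry-exit phenomena in planar fast-slow dynamical systems. arXiv:2609.25747

Bright I (2013) Planar infinite-horizon optimal control problems with weighted average cost and constraints, applied to Cheeger sets. arXiv:1311.0328

Dangerfield CE, Vyska M, Gilligan CA (2019) Resource allocation for epidemic control across multiple sub-populations. Bull Math Biol 81:1731–1759

Khasin M, Dykman MI, Meerson B (2010) Speeding up disease extinction with a limited amount of vaccine. Phys Rev E 81:051925

Li MY, Liu W, Shan C, Yi Y (2016) Turning points and relaxation oscillation cycles in simple epidemic models. SIAM J Appl Math 76:663–687

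Mather JN (1991) Action minimizing invariant measures for positive definite Lagrangian systems. Math Z 207:169–207

Ndeffo Mbah ML, Gilligan CA (2011) Resource allocation for epidemic control in metapopulations. PLoS One 6:e24577

Pontryagin LS, Boltyanskii VG, Gamkrelidze RV, Mishchenko EF (1962) The mathematical theory of optimal processes. Interscience, New York

Rowthorn RE, Laxminarayan R, Gilligan CA (2009) Optimal control of epidemics in metapopulations. J R Soc Interface 6:1135–1144

Ruelle D (1996) Positivity of entropy production in nonequilibrium statistical mechanics. J Stat Phys 85:1–23

Vyska M, Gilligan CA (2016) Complex dynamical behaviour in an epidemic model with control. Bull Math Biol 78:2212–2227

Wang W, Ruan S (2004) Bifurcations in an epidemic model with constant removal rate of the infectives. J Math Anal Appl 291:775–793

Whittle P (1988) Restless bandits: activity allocation in a changing world. J Appl Probab 25A:287–298
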